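# Robust Assortment Optimization Without a Duality Gap: A Characterization for Regular Choice Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the multinomial logit model, one assortment guarantees over any compact uncertainty set as much revenue as a firm that knows the parameters earns in its worst case. We determine which other choice models have this property. We consider unconstrained assortments of at least three products, and families of regular choice models that are continuously indexed by all positive market share vectors. Regularity here includes the requirement that adding a product strictly increases total sales.

Such a family has no duality gap for any revenues and uncertainty set if and only if it is a Markov chain model whose transition weights have a particular affine dependence on the market shares. Necessity holds even if we test only line segments, or test only pairs of parameters and allow randomized assortments. Among additive random utility families with a fixed positive noise density, only the multinomial logit qualifies. We also characterize the families in which more uncertainty always supports a larger assortment.

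The same boundary governs network capacity allocation against an adversary who changes the parameters in every period. For the affine families, a bid price policy that does not know the uncertainty set asymptotically attains the worst case revenue of an informed firm, with an error bound independent of the number of products. For every other family that we consider, some instance forces a loss that is linear in the horizon.

## 1. Introduction

A firm that is unsure how its customers choose faces two possible losses. Demand may be weak, in which case no assortment earns much. Different demand scenarios may also call for different assortments, in which case hedging among them is costly. The second loss is the duality gap

$$\min_{v\in\mathcal V}\max_S f(S,v)\;-\;\max_S\min_{v\in\mathcal V} f(S,v),$$

where $f(S,v)$ is the expected revenue of assortment $S$ under parameter $v$, and $\mathcal V$ is the uncertainty set.

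Rusmevichientong and Topaloglu (2012) show that under the multinomial logit model, a robust assortment consists of the products whose revenues exceed the robust objective value. Their results imply that the gap vanishes for every compact $\mathcal V$, convex or not. They also show that the robust assortment grows with $\mathcal V$. They close by asking about more complex choice models, about learning, and about the relation to Bayesian formulations.

In this paper, we find the exact extent of their two structural findings. We consider any family of regular choice models that has one member for each positive vector $v$ of market shares and varies continuously with $v$. This is the situation of an analyst who fixes the form of substitution and is unsure how attractive each product is. Probit, nested logit and mixed logit models with unknown product intercepts are examples. We assume no functional form, differentiability or utility representation.

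Our main result, Theorem 3.1, shows that with at least three products, the gap always vanishes if and only if customers substitute according to a Markov chain that moves from a missing product $i$ to an alternative $k$ with probability proportional to

$$\rho_{ik}+\theta_i v_k,$$

for constants $\rho$ and $\theta$. We call these *affine Markov families*. Thus, a property of an optimization problem forces a Markov chain representation, and reduces an infinite dimensional collection of families to one with $n^2$ constants, where $n$ is the number of products. The proof is geometric. Removing a product moves the vector of choice probabilities along a line. If there is no gap, then suitable nearby lines must be coplanar, and this forces all of the lines to pass through one projective point.

Several conclusions follow under the same assumptions.

- Robust assortments can always be chosen to grow with the uncertainty set exactly when the family is affine Markov with $\theta\ge0$ (Theorem 3.9).
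- Among additive random utility families with a fixed positive density, this property and the absence of a gap each single out the logit model (Corollary 3.10).
- No further regular model can be added to an affine Markov family without creating a gap (Corollary 3.11).

Section 4 treats a network of resources and an adversary who picks the parameter after seeing each offer. For affine Markov families, we give a policy that knows $\rho$ and $\theta$, but not $\mathcal V$. With revenues and resource requirements in $[0,1]$, $m$ resources, and capacities proportional to the horizon $T$, it earns the worst case value of the choice-based linear program less $O(\sqrt{T\log(m+1)})$ (Theorem 4.1). For any other family in our setting, even a sublinear loss cannot be guaranteed (Theorem 4.3).

## 2. Literature Review

Talluri and van Ryzin (2004) show that revenue-ordered assortments are optimal under a known logit model, and Rusmevichientong and Topaloglu (2012) establish the robust counterpart. The closest subsequent result is by Désir et al. (2024), who prove min-max duality for the Markov chain model when the uncertainty set is row-wise. They restrict the uncertainty set, whereas we allow every set and characterize the family. Our sets need not be row-wise, because the same vector $v$ enters every row. Wang et al. (2024) study when randomized assortments improve the worst case under logit, Markov chain and ranking models. Sturt (2021) and Lu et al. (2026) study robust formulations built from data. Sturt (2026) shows, under a convexity assumption, that the duality gap equals the value of a belief that the optimal revenue is small. To our knowledge, no earlier work derives the form of a choice model from the absence of this gap.

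The Markov chain choice model is due to Blanchet et al. (2016), who note that it contains the logit model and the general attraction model of Gallego et al. (2015). Our sufficiency proof combines the linear program of Feldman and Topaloglu (2017) with the usual fractional programming device of fixing a revenue target. The necessity proof is our main contribution. It uses the classical fact that pairwise intersecting projective lines are concurrent or coplanar. Yellott (1977) characterizes the logit model through Luce's choice axiom. We assume no such axiom.

For a fixed but unknown logit model without inventory, Chen et al. (2018) and Peeters and den Boer (2022) obtain regret independent of $n$ by searching for a revenue threshold. With inventory, Cheung and Simchi-Levi (2017) and Aznag et al. (2021) give bounds that grow with $n$, the latter of order $n+\sqrt{nT}$ up to logarithms. Those two papers allow constraints on the assortments, which we do not. Li et al. (2026) obtain constant regret against the optimal policy when the logit model is known. Our dynamic policy uses exponential weights with time as a resource, as in Badanidiyuru et al. (2018). Its benchmark is analogous to the adversarial stochastic input model of Devanur et al. (2019), in which requests are observed before they are served and the algorithm is given a target value.

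## 3. A Static Model: Families Without a Duality Gap

The products are indexed by $\mathcal A=\{1,\dots,n\}$, and $0$ denotes the no purchase option. Vectors are indexed by $\mathcal A\cup\{0\}$. We write $e^k$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\Delta$ for the set of strictly positive probability vectors. We abbreviate $S\setminus\{i\}$ as $S-i$, and $i\notin S$ always refers to a product.

A *choice model* $\chi$ assigns to each $S\subseteq\mathcal A$ a probability vector $\chi(S)$ supported on $S\cup\{0\}$. We call it *regular* if $\chi(\mathcal A)\in\Delta$ and, whenever $S\subsetneq S'$,

$$\chi_k(S)\ge\chi_k(S')\ \text{ for all }k\in S,\qquad \chi_0(S)>\chi_0(S').$$

A *full family* is a collection of regular models $\phi(\cdot,v)$, $v\in\Delta$, that is continuous in $v$ and satisfies $\phi(\mathcal A,v)=v$. In a full family,

$$\phi_k(S,v)\ge v_k\qquad\text{for all }k\in S\cup\{0\}. \tag{1}$$

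A *revenue vector* is any $r\in\mathbb R^{n+1}$ with $r_0=0$. It is *positive* if $r_i>0$ for every product. For a nonempty compact $\mathcal V\subset\Delta$, let

$$f(S,v)=r\cdot\phi(S,v),\qquad Z(v)=\max_{S\subseteq\mathcal A} f(S,v),\qquad Z^*(\mathcal V)=\max_{S\subseteq\mathcal A}\min_{v\in\mathcal V}f(S,v).$$

An assortment attaining $Z^*(\mathcal V)$ is *robust*. By regularity, deleting all products with nonpositive revenues from an assortment never lowers its expected revenue.

We now define the families that appear in the characterization. Take numbers $\rho_{ik}$ for $i\in\mathcal A$ and $k\in\mathcal A\cup\{0\}$, with $\rho_{ii}=0$, and put $\theta_i=1-\sum_k\rho_{ik}$. Assume that

$$\rho_{ik}+\theta_i s\ge0\quad\text{for all }k\ne i\text{ and }s\in(0,1),\text{ with strict inequality when }k=0. \tag{2}$$

Then $\rho_{ik}\ge0$ and $\rho_{ik}+\theta_i\ge0$ for $k\neq i$, and $\theta_i\le1$. A customer draws a first choice from $v$. Whenever she is at a product $i$ that is not offered, she moves to $k\ne i$ with probability

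$$P_{ik}(v)=\frac{\rho_{ik}+\theta_iv_k}{1-\theta_iv_i}.$$

She stops on reaching $S\cup\{0\}$. Let $\psi(S,v)$ be the distribution of her final choice. Since $P_{i0}(v)>0$, she stops almost surely, and following the same trajectory under two nested assortments shows that the model is regular. We call $\psi$ an *affine Markov family*.

The case $\rho=0$ is the logit model. The case $\theta=0$ is a Markov chain model with known transitions and unknown first choices. If only the $\rho_{i0}$ are nonzero, we obtain a general attraction model. When $\theta_i\ge0$, it is the probability that a customer who finds $i$ missing starts her search again. Condition (2) also permits some negative values of $\theta_i$.

**Theorem 3.1 (Characterization).** *For a full family with $n\ge3$, the following are equivalent.*

*(a) $Z^*(\mathcal V)=\min_{v\in\mathcal V}Z(v)$ for every revenue vector and every compact $\mathcal V$.*

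*(b) The same equality holds for every positive revenue vector and every closed line segment $\mathcal V\subset\Delta$.*

*(c) For every positive revenue vector and every two-point set $\mathcal V$, some probability distribution over assortments earns at least $\min_{v\in\mathcal V}Z(v)$ under both points.*

*(d) The family is affine Markov.*

Clearly (a) implies (b) and (c). Section 3.1 shows that (d) implies (a). Section 3.2 shows that each of (b) and (c) implies (d).

### 3.1 Robust Assortments for Affine Markov Families

Let $\rho_i$ be the vector $(\rho_{ik})_k$ and put $c^i=e^i-\rho_i$, so that $\mathbf 1\cdot c^i=\theta_i$. The first lemma shows that removing products acts as a projection.

**Lemma 3.2 (Substitution is a Projection).** *Assume (2) and let $S\ne\emptyset$. Every $x\in\mathbb R^{n+1}$ has a unique decomposition*

$$x=\Pi_Sx+\sum_{i\notin S}\alpha_ic^i \tag{3}$$

*with $\Pi_Sx$ supported on $S\cup\{0\}$. For $x=v\in\Delta$, we have $\alpha\ge0$, $\mathbf 1\cdot\Pi_Sv>0$, and $\psi(S,v)=\Pi_Sv/(\mathbf 1\cdot\Pi_Sv)$.*

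*Proof.* Fix $k\in S$. Row $i$ of the nonnegative matrix $\Gamma=(\rho_{ij})_{i,j\notin S}$ sums to at most

$$1-(\rho_{i0}+\theta_i/2)-(\rho_{ik}+\theta_i/2)<1.$$

Thus $I-\Gamma$ has a nonnegative inverse, and (3) holds exactly when $\alpha=(x_i)_{i\notin S}(I-\Gamma)^{-1}$. For $x=v$, we get $\alpha\ge0$ and $(\Pi_Sv)_l\ge v_l$ for $l\in S\cup\{0\}$.

Let $y_i$ be the expected number of visits to $i\notin S$. Flow balance gives $\psi(S,v)=v+\sum_{i\notin S}y_i(P_i(v)-e^i)$. Since

$$P_i(v)-e^i=\frac{\theta_iv-c^i}{1-\theta_iv_i},$$

applying the linear map $\Pi_S$ shows that $\psi(S,v)$ is a multiple of $\Pi_Sv$. $\square$

Fix a revenue vector $r$ and a target $z\ge0$. Consider the vectors $u$ with $u_0=0$ and

$$u_i\ge r_i,\qquad u_i\ge\rho_i\cdot u+\theta_iz\qquad\text{for all }i\in\mathcal A. \tag{4}$$

Setting all $u_i$ equal to a large constant $M$ is feasible, because $M(\theta_i+\rho_{i0})\ge\theta_iz$ for $M\ge z$. Since $\rho\ge0$, the coordinatewise infimum of all feasible vectors is feasible. This least solution $u$ can be found by minimizing $\sum_iu_i$, and it makes at least one inequality tight for each $i$. Define

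$$S(r,z)=\{i\in\mathcal A: r_i>\max(0,\ \rho_i\cdot u+\theta_iz)\}.$$

This assortment does not depend on $v$. For the logit model, it is $\{i:r_i>z\}$.

**Theorem 3.3 (One Assortment Meets Every Attainable Target).** *In an affine Markov family, $f(S(r,z),v)\ge z$ whenever $0\le z\le Z(v)$. Consequently, $Z^*(\mathcal V)=\min_{v\in\mathcal V}Z(v)$, and $S(r,Z^*(\mathcal V))$ is robust.*

*Proof.* The case $z=0$ is immediate, so let $z>0$. Put $w=u-z\mathbf 1$. By (4), $w\cdot c^i\ge0$ for every $i$. An optimal assortment $Q$ for $v$ is nonempty and satisfies $0\le f(Q,v)-z\le w\cdot\psi(Q,v)$. Lemma 3.2 then gives $w\cdot v\ge w\cdot\Pi_Qv\ge0$.

Let $S=\{i:w\cdot c^i>0\}$. We first check that $S$ is nonempty. Since $w_0=-z<0$ and $w\cdot v\ge0$, a product $i$ that maximizes $w_i$ has $w_i>0$. For this product,

$$w\cdot c^i\ge(\theta_i+\rho_{i0})w_i+\rho_{i0}z>0,$$

because by (2) the two coefficients are nonnegative and not both zero.

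We have $u_i=r_i$ on $S$ and $w\cdot c^i=0$ off $S$. Hence

$$(r-z\mathbf 1)\cdot\Pi_Sv=w\cdot\Pi_Sv=w\cdot v\ge0,$$

so $f(S,v)\ge z$. Deleting the products with nonpositive revenues from $S$ gives $S(r,z)$, which proves the first claim. The second follows by taking $z=\min_{v\in\mathcal V}Z(v)$. $\square$

### 3.2 Recovering the Choice Model from the Absence of a Gap

We now start from an arbitrary full family. We first choose revenues under which only two assortments compete.

Let $|S|\ge2$ and $i\in S$. We say that $r$ *isolates* $(S,i)$ under a choice model if both of the following hold:

- Among assortments that contain $i$, the unique best one is $S$.
- Among assortments that do not contain $i$, the unique best one is $S-i$.

This property persists under small changes in $r$ and in the model.

**Lemma 3.4 (Isolating One Product).** *Let $\chi$ be regular and $t\le1$. Set $r_i=t$, $r_j=1$ for $j\in S-i$, and $r_j=-M$ for $j\notin S$. For all large $M$, this vector isolates $(S,i)$. For some $t<1$, the assortments $S$ and $S-i$ earn the same revenue.*

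*Proof.* An assortment not contained in $S$ earns at most $1-M\min_j\chi_j(\mathcal A)$, so it can be ignored for large $M$. An assortment $Q\subseteq S$ earns $1-\chi_0(Q)-(1-t)\chi_i(Q)$. By regularity, this quantity strictly increases with $Q$ among sets that contain $i$, and also among sets that do not. Finally, $S$ earns strictly more than $S-i$ at $t=1$, and the difference is affine in $t$ with slope $\chi_i(S)>0$. $\square$

Call $S$ *projective* if $\phi(S,v)=\Pi v/(\mathbf 1\cdot\Pi v)$ for a linear map $\Pi$ with $\mathbf 1\cdot\Pi v>0$ on $\Delta$. The full assortment is always projective. When $S$, $i$ and $r$ are understood, write

$$a(v)=f(S,v),\qquad b(v)=f(S-i,v).$$

Suppose that $S$ is projective and $r_j>0$ for $j\in S-i$. Then $a$ is a ratio of linear functions. It is not constant, since by (1) it tends to $0$ at $e^0$ and to $r_j$ at $e^j$. Therefore $a$ takes both larger and smaller values near every point, and on each segment it is constant or strictly monotone.

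A *crossing* consists of such $S$, $i$ and $r$, an open convex set $O\subseteq\Delta$ throughout which $r$ isolates $(S,i)$, and points $p,q\in O$ with

$$b(q)<a(q)=a(p)<b(p). \tag{5}$$

**Lemma 3.5 (A Crossing Creates a Gap).** *If there is a crossing, then both (b) and (c) fail, with uncertainty sets contained in $O$.*

*Proof.* By moving either one of $p$ and $q$ slightly, we obtain

$$b(q)<a(p)<a(q)<b(p).$$

On the segment $[p,q]$, the function $a$ strictly increases. By isolation, the robust value of this segment is $a(p)$. However, $Z(p)=b(p)>a(p)$, and $Z(v)\ge a(v)>a(p)$ at every other point of the segment. By compactness, the gap is positive.

For the set $\{p,q\}$, the smaller optimal revenue is $Z(q)=a(q)$. Since $S$ is the only optimal assortment for $q$, a distribution that earns $a(q)$ under $q$ must put all of its mass on $S$. It then earns $a(p)<a(q)$ under $p$.

It remains to make the revenues positive. Replacing $r$ by its positive part changes neither $Z$ nor the deterministic or randomized robust value, because products with nonpositive revenues can be deleted. These values are continuous in $r$, so both gaps persist for a nearby positive vector. $\square$

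The absence of crossings has the following consequence in terms of linear algebra.

**Lemma 3.6 (Ties Propagate).** *Suppose that there is no crossing. Let $S$ be projective, $|S|\ge2$, $i\in S$ and $v^0\in\Delta$. There are an open convex neighborhood $O\subseteq\Delta$ of $v^0$ and an open set $\Omega\subseteq\mathbb R^{n+1}\setminus\{0\}$ with these properties.*

*(i) Some $w\in\Omega$ is orthogonal to $\phi(S,v^0)$ and $\phi(S-i,v^0)$.*

*(ii) If $v,v'\in O$ and $w\in\Omega$ is orthogonal to $\phi(S,v)$, $\phi(S-i,v)$ and $\phi(S,v')$, then $w$ is orthogonal to $\phi(S-i,v')$.*

*Proof.* Let $r^0$ be the isolating vector from Lemma 3.4 that makes $S$ and $S-i$ tie at $v^0$. Choose $O$ and an open set $\mathcal R$ of revenue vectors around $r^0$ so that every $r\in\mathcal R$ is positive on $S-i$ and isolates $(S,i)$ throughout $O$. Put

$$\Omega=\{r-z\mathbf 1:r\in\mathcal R,\ z\in\mathbb R\}.$$

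Then (i) holds. If (ii) fails, then some $r\in\mathcal R$ gives $a(v)=b(v)=a(v')\ne b(v')$.

Choose a short segment $[v^-,v^+]\subset O$ near $v'$ such that $a(v^-)<a(v)<a(v^+)$ and $b-a$ has a constant nonzero sign on the segment. Changing $r_i$ moves $a(v)$ and leaves $b(v)$ fixed. A sufficiently small change therefore gives $b(v)-a(v)$ the opposite sign while preserving all of these strict inequalities. By continuity, some point of the segment has the same value of $a$ as $v$. This point and $v$ form a crossing, which is a contradiction. $\square$

We repeatedly use the following observation: if the open set $\Omega$ meets a subspace, then its intersection with that subspace spans the subspace.

**Lemma 3.7 (Removing One Product).** *If $n\ge3$ and there is no crossing, then there are constants satisfying (2) such that $\phi(\mathcal A-i,\cdot)=\psi(\mathcal A-i,\cdot)$ for every $i$.*

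*Proof.* Fix $i$. Let $g(v)=\phi(\mathcal A-i,v)$ and $E(v)=\operatorname{span}\{v,g(v)\}$. This subspace has dimension two, since $v_i>0=g_i(v)$. We show that all of the subspaces $E(v)$ contain a common nonzero vector.

Fix $v^0$ and apply Lemma 3.6 with $S=\mathcal A$. Call $(v,v')\in O\times O$ *linked* if $v'\notin E(v)$ and some $w\in\Omega$ is orthogonal to $v$, $g(v)$ and $v'$. The linked pairs form an open set. Indeed, these three vectors are independent, so the projection of $w$ onto their orthogonal complement varies continuously with the pair.

For a linked pair, property (ii) and the observation above give $g(v')\in\operatorname{span}\{v,g(v),v'\}$. Thus $E(v)\cap E(v')$ has dimension one.

Take $w$ from property (i). Since $w^\perp$ has dimension $n\ge3$, we can choose $v^1,v^2\in O\cap w^\perp$ with $v^1\notin E(v^0)$ and $v^2\notin E(v^0)\cup E(v^1)$. By (ii), $w$ is orthogonal to $g(v^1)$. Hence $(v^0,v^1)$, $(v^0,v^2)$ and $(v^1,v^2)$ are all linked.

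Let $c$ span $E(v^1)\cap E(v^2)$, and let $H=E(v^1)+E(v^2)$, which has dimension three. For $v$ near $v^0$, the subspace $E(v)$ meets each of $E(v^1)$ and $E(v^2)$ in a line. If $v\notin H$, then $E(v)\cap H$ has dimension at most one. The two lines then coincide, so $c\in E(v)$. Since $n+1\ge4$, the points outside $H$ are dense. By continuity, $c\in E(v)$ for all $v$ near $v^0$.

The subspaces $E(v)$ cannot share two independent vectors as $v$ ranges over an open set, because that set would then lie in a two-dimensional subspace. Thus the common lines found on overlapping neighborhoods agree. Since $\Delta$ is connected, one vector $c\ne0$ lies in every $E(v)$.

If $c_i=0$, then every $g(v)$ is a multiple of $c$, so $g$ is constant. This contradicts (1), as we see by letting $v$ approach two different vertices other than $e^i$. We may therefore normalize $c_i=1$. Define $\rho_{ik}=-c_k$ for $k\ne i$, so that $\theta_i=\mathbf 1\cdot c$. The vector $v-v_ic$ lies in $E(v)$ and has zero $i$th coordinate, so

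$$v-v_ic=(1-\theta_iv_i)\,g(v). \tag{6}$$

When $v_i$ is small, $1-\theta_iv_i>0$ and

$$g_k(v)-v_k=\frac{v_i(\rho_{ik}+\theta_iv_k)}{1-\theta_iv_i}\qquad\text{for }k\ne i.$$

We can take $v_k$ to be any $s\in(0,1)$ while keeping $v_i$ small, so regularity yields (2). Finally, (6) is the formula of Lemma 3.2 for $\mathcal A-i$. $\square$

The constants $\rho$ and $\theta$ are now fixed. The next lemma shows that they also determine substitution when several products are missing.

**Lemma 3.8 (Removing Several Products).** *Under the assumptions of Lemma 3.7, $\phi(Q,\cdot)=\psi(Q,\cdot)$ for every $Q\subseteq\mathcal A$.*

*Proof.* The empty assortment is trivial. For the others, we use downward induction on $|Q|$. Let $Q\ne\emptyset$ omit two products $i$ and $j$, and assume the result for $Q\cup\{i\}$ and $Q\cup\{j\}$. Both of these sets are then projective. Put $h=\phi(Q,\cdot)$. We extend functions on $\Delta$ to the positive orthant by normalizing their arguments.

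*Step 1: $h$ is constant along segments parallel to $c^i$.* Fix $v^0$ and apply Lemma 3.6 to $S=Q\cup\{j\}$ and product $j$. Since $\Pi_Sc^i=0$, we have $\phi(S,v^0+sc^i)=\phi(S,v^0)$. For small $|s|$, property (ii) gives

$$h(v^0+sc^i)\in\operatorname{span}\{\phi(S,v^0),h(v^0)\}.$$

The only probability vector in this span with zero $j$th coordinate is $h(v^0)$. Thus $h$ is locally constant, and hence constant, along each such segment.

*Step 2: If $h(v^0)\ne\psi(Q,v^0)$, then $h$ is constant near $v^0$.* Apply Lemma 3.6 to $S=Q\cup\{i\}$ and product $i$. Let $F=\operatorname{span}\{\phi(S,v^0),h(v^0)\}$. The only probability vector in $F$ with zero $i$th coordinate is $h(v^0)$, so $\Pi_Qv^0\notin F$. We can therefore choose a basis of $F^\perp$ consisting of vectors $w\in\Omega$ with $w\cdot\Pi_Qv^0\ne0$.

Applying $\Pi_S$ to the decomposition (3) for $Q$ gives

$$\Pi_Sv^0=\Pi_Qv^0+\alpha_i\Pi_Sc^i.$$

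Each basis vector $w$ is orthogonal to the left side, so $w\cdot\Pi_Sc^i\ne0$. Hence, for every $v$ near $v^0$, there is a small $s$ with $w\cdot\Pi_S(v+sc^i)=0$. Property (ii) gives $w\cdot h(v+sc^i)=0$, and Step 1 gives $w\cdot h(v)=0$. This holds for each of the finitely many basis vectors. Thus $h(v)\in F$, and so $h(v)=h(v^0)$.

*Step 3: No such $v^0$ exists.* Otherwise, choose $k\in Q\cup\{0\}$ with $h_k(v^0)<\psi_k(Q,v^0)$. Let $v^s=(1-s)v^0+se^k$ for $s\in[0,1)$. Since

$$\Pi_Qv^s=(1-s)\Pi_Qv^0+se^k,$$

the probability $\psi_k(Q,v^s)$ is nondecreasing in $s$. Thus Step 2 applies at every $v^s$ for which $h(v^s)=h(v^0)$. The set of these $s$ is nonempty, open and closed in $[0,1)$, so it is the whole interval. By (1), $h_k(v^0)=h_k(v^s)\ge s$ for all $s<1$. This contradicts $h_k(v^0)<1$. $\square$

*Proof of Theorem 3.1.* If (b) or (c) holds, then there is no crossing by Lemma 3.5. Lemmas 3.7 and 3.8 then give (d). Theorem 3.3 shows that (d) implies (a). $\square$

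### 3.3 Comparative Statics and Operational Insights

Call a family *monotone* if, for every positive revenue vector, one can select robust assortments $S^*(\mathcal V)$ so that $\mathcal V\subseteq\mathcal V'$ implies $S^*(\mathcal V)\subseteq S^*(\mathcal V')$. Rusmevichientong and Topaloglu (2012) show that the logit family is monotone. Although this property makes no reference to duality, it forces the same structure.

**Theorem 3.9 (When Does Uncertainty Call for Variety?).** *A full family with $n\ge3$ is monotone if and only if it is affine Markov with $\theta_i\ge0$ for all $i$.*

*Proof.* If $\theta\ge0$, then the least solution of (4) is nondecreasing in $z$, so $S(r,z)$ shrinks as $z$ grows. Since $Z^*(\mathcal V)$ falls as $\mathcal V$ grows, the selection $S(r,Z^*(\mathcal V))$ is monotone.

For the converse, suppose that the family is not of the stated form. We first find a vector $r$, positive on $S-i$, that isolates some $(S,i)$ at two points $p$ and $x$ satisfying

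$$a(p)<a(x)=b(x),\qquad a(p)<b(p). \tag{7}$$

If the family is not affine Markov, then it has a crossing by Lemmas 3.7 and 3.8. On the segment $[p,q]$ in (5), $a$ is constant and $b-a$ changes sign. Let $x$ be a point where $b=a$, and move $p$ slightly to lower $a(p)$.

If the family is affine Markov with $\theta_i<0$, take $S=\mathcal A$ and use Lemma 3.4 to create a tie at any point $x$. By Lemma 3.2,

$$b(v)-a(v)=\frac{v_i\,[\rho_i\cdot r-r_i+\theta_ia(v)]}{1-\theta_iv_i}=\frac{v_i\theta_i\,[a(v)-a(x)]}{1-\theta_iv_i}.$$

Any nearby $p$ with $a(p)<a(x)$ then satisfies (7).

Starting from (7), raise $r_i$ slightly. We obtain $a(p)<b(x)<a(x)$ and $a(p)<b(p)$. Thus $S$ is the only robust assortment for $\{x\}$, which implies $r_i>0$. On the other hand, $S-i$ is the only robust assortment for $\{x,p\}$.

Now set the revenues outside $S$ to zero. No assortment $Q$ then earns more than $Q\cap S$. Hence every robust assortment for $\{x\}$ contains $i$, and none for $\{x,p\}$ does. These statements persist when the zero revenues become slightly positive, so the family is not monotone. $\square$

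The first paragraph of the proof also shows that when all $\theta_i\le0$, the robust assortment $S(r,Z^*(\mathcal V))$ weakly *shrinks* as uncertainty grows.

Next, suppose that customers maximize the utility $\mu_k+\varepsilon_k$, where $\varepsilon$ has a fixed positive density on $\mathbb R^{n+1}$ and $\mu$ is unknown. After normalizing $\mu_0=0$, the map from $\mu$ to the market shares is a continuous bijection onto $\Delta$ (Hotz and Miller, 1993; Norets and Takahashi, 2013). By invariance of domain, it is a homeomorphism. These models are regular, so they form a full family.

**Corollary 3.10 (Only the Logit Model).** *Suppose that such a family has $n\ge3$ and either satisfies one of (a)–(c) or is monotone. Then $\phi_k(S,v)=v_k/(v_0+\sum_{j\in S}v_j)$ for all $k\in S\cup\{0\}$.*

*Proof.* The family is affine Markov. Fix $i$ and $k\ne i$, and let $\mu_k\to-\infty$ with the other mean utilities fixed. Then $v_k$ and $\phi_k(\mathcal A-i,v)$ tend to zero, while $v_i$ has a positive limit. Coordinate $k$ of (6) gives $\rho_{ik}=0$. Hence $\rho=0$. $\square$

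Thus, in any probit, nested logit or mixed logit family of this kind that violates independence of irrelevant alternatives, there are instances where hedging is costly. There are also instances where added uncertainty forces the firm to withdraw a product.

The next result shows that an affine Markov family leaves no room for any further uncertain parameter.

**Corollary 3.11 (Maximality).** *Let $\psi$ be affine Markov and let $\chi$ be a regular model. Suppose that the property in (c) holds for every pair $\{\chi,\psi(\cdot,v)\}$ and every positive revenue vector. Then $\chi=\psi(\cdot,\chi(\mathcal A))$.*

*Proof.* Put $v'=\chi(\mathcal A)$. Assume inductively that $\chi(S)=\psi(S,v')$, where $|S|\ge2$, and let $i\in S$. By Lemma 3.4, one revenue vector creates a tie under $\chi$ and isolates $(S,i)$ under both $\chi$ and $\psi(\cdot,v')$.

The proof of Lemma 3.6, followed by the two-point argument of Lemma 3.5, needs to move only $v'$ and the revenues. It therefore applies with $\chi$ in place of the model at $v$. We obtain $\psi(S-i,v')\in\operatorname{span}\{\chi(S),\chi(S-i)\}$. Comparing $i$th coordinates and total masses gives $\psi(S-i,v')=\chi(S-i)$. $\square$

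For analytic families, the failure cannot be confined to an unusual region of the parameter space.

**Corollary 3.12 (Gaps Occur Everywhere).** *If a full family with $n\ge3$ is real analytic in $v$ and is not affine Markov, then every nonempty open subset of $\Delta$ contains uncertainty sets that violate (b) and (c).*

*Proof.* By Lemma 3.5, it suffices to find a crossing within the given open set. If there is none, then Lemma 3.6 holds at its points. The proof of Lemma 3.7 gives $c\in E(v)$ on an open set. This is the vanishing of certain analytic minors, so it holds on all of $\Delta$, and the conclusion of that lemma follows.

In Lemma 3.8, if $h\not\equiv\psi(Q,\cdot)$, then by analyticity they differ at a point of the given set. Steps 1 and 2 are local, so $h$ is constant near that point, and hence everywhere. This contradicts (1). The family is therefore affine Markov, contrary to assumption. $\square$

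## 4. A Dynamic Model: Robust Capacity Allocation on a Network

There are $T$ periods and $m\ge1$ resources with capacities $C_j\ge1$. Product $i$ earns $r_i\in[0,1]$ and uses $d_{ji}\in[0,1]$ units of resource $j$. In each period, the firm offers an assortment of products for which it has enough capacity. An adversary sees the history and the offer, and picks $v_t\in\mathcal V$. One customer then chooses according to $\phi(\cdot,v_t)$. Let $J^*$ be the largest expected total revenue that the firm can guarantee. With one resource and unit requirements, this is the dynamic model of Rusmevichientong and Topaloglu (2012) with a stationary uncertainty set.

For a fixed $v$, the choice-based linear program is

$$\mathrm{LP}(v)=\max_{x\ge0}\Big\{\sum_Sx_Sf(S,v):\ \sum_Sx_S=T,\ \ \sum_Sx_S\sum_{i\in S}d_{ji}\phi_i(S,v)\le C_j\ \text{ for all }j\Big\}.$$

It bounds the expected revenue of a firm that knows $v$ (Liu and van Ryzin, 2008), as one sees by letting $x_S$ be the expected number of offers of $S$. Therefore

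$$J^*\le L:=\inf_{v\in\mathcal V}\mathrm{LP}(v).$$

### 4.1 A Policy That Does Not Know the Uncertainty Set

Assume that the family is affine Markov. Treat time as resource $0$, with $C_0=T$ and one unit used in every period. Let

$$B=\min_{0\le j\le m}C_j,\qquad\epsilon=\sqrt{2\ln(m+1)/B}.$$

Let $U\in[1,T]$ be any known upper bound on $L$. The choice $U=T$ is always valid. Write $G_{jt}$ for the fraction of resource $j$ used through period $t$, and $Y_t$ for the revenue collected through period $t$.

The policy maintains a revenue target $L_t$ and a measure $\tau_t$ of capacity spent, starting from $L_1=U$ and $\tau_0=0$. In period $t$, it proceeds as follows.

1. Choose weights $\lambda_{jt}\propto\exp(\epsilon BG_{j,t-1})$, $j=0,\dots,m$, that sum to one. Set bid prices $\pi_{jt}=L_t\lambda_{jt}/C_j$.
2. Offer $S(r^t,z_t)$, where $r^t_i=r_i-\sum_{j\ge1}\pi_{jt}d_{ji}$ and $z_t=\pi_{0t}$.
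3. After the customer chooses, set $y_t=\sum_{j=0}^m\lambda_{jt}(G_{jt}-G_{j,t-1})$ and $\tau_t=\tau_{t-1}+y_t$. Update the target by

$$L_{t+1}=\min\Big\{U,\ \frac{Y_t+\sqrt U\,\tau_t^{1/5}}{\tau_t}\Big\}.$$

The policy stops after the first period $\sigma$ in which some resource, possibly time, is left with less than one unit. Its target is an optimistic extrapolation of its own revenue, and it estimates no choice parameters.

**Theorem 4.1 (Performance Guarantee).** *There is an absolute constant $K$ such that, for every affine Markov family, network, uncertainty set and adversary,*

$$\mathbb E[Y_\sigma]\ \ge\ \Big(1-\sqrt{\frac{2\ln(m+1)}{B}}-\frac1B\Big)L-K\sqrt U.$$

We first record two properties of the policy. Let

$$\Phi_t=\ln\Big[\frac1{m+1}\sum_{j=0}^m\exp(\epsilon BG_{jt})\Big].$$

Since $B(G_{jt}-G_{j,t-1})\in[0,1]$, convexity of the exponential gives

$$\epsilon By_t\le\Phi_t-\Phi_{t-1}\le(e^\epsilon-1)By_t.$$

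We have $\Phi_0=0$ and $\Phi_\sigma\le\epsilon B$. Some resource has $G_{j\sigma}\ge1-1/B$, so $\Phi_\sigma\ge\epsilon B(1-1/B-\epsilon/2)$. Using $\epsilon/(e^\epsilon-1)\ge1-\epsilon/2$, we obtain on every sample path

$$1-\epsilon-1/B\le\tau_\sigma\le1. \tag{8}$$

For the second property, let $N_t\in[0,1]$ be the revenue in period $t$ measured with the net revenues $r^t$. For every $v\in\mathcal V$, weak duality gives

$$L\le\mathrm{LP}(v)\le T\max_Sr^t\cdot\phi(S,v)+\sum_{j\ge1}\pi_{jt}C_j=T\max_Sr^t\cdot\phi(S,v)+L_t-Tz_t.$$

If $L_t\le L$, the target $z_t$ is thus attainable under every $v\in\mathcal V$. By Theorem 3.3,

$$L_t\le L\quad\Longrightarrow\quad\mathbb E[N_t\mid\text{history},v_t]\ge z_t. \tag{9}$$

Hence the adversary cannot systematically push the target down once it is below $L$. The next lemma, proved in Appendix A, makes this precise.

**Lemma 4.2 (The Target Stays High).** *We have $\mathbb E[\tau_\sigma(L-L_{\sigma+1})^+]\le K'\sqrt U$ for an absolute constant $K'$.*

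*Proof of Theorem 4.1.* By the update rule and $\tau_\sigma\le1$,

$$Y_\sigma\ge L_{\sigma+1}\tau_\sigma-\sqrt U\ge L\tau_\sigma-\tau_\sigma(L-L_{\sigma+1})^+-\sqrt U.$$

Take expectations and apply (8) and Lemma 4.2. $\square$

### 4.2 The Same Boundary Holds Over Time

**Theorem 4.3 (Dynamic Dichotomy).** *Consider a full family with $n\ge3$.*

*(i) If it is affine Markov, then $0\le L-J^*=O(\sqrt{T\log(m+1)})$ whenever all capacities are at least $\gamma T$ for a fixed $\gamma>0$. The constant depends only on $\gamma$.*

*(ii) Otherwise, there are positive revenues, a two-point set $\mathcal V$ and $\delta>0$ such that $L-J^*\ge\delta T$ for every $T$, with one resource of capacity $T$.*

*Proof.* Part (i) follows from Theorem 4.1 with $U=T$ and $L\le T$.

For part (ii), take an instance that violates (c), and scale its revenues into $(0,1]$. By the minimax theorem for finite games, there are a distribution on $\mathcal V$ and $\delta>0$ under which every assortment earns at most $\min_{v\in\mathcal V}Z(v)-\delta$ in expectation. The adversary draws $v_t$ independently from this distribution. Capacity never binds, so $L=T\min_{v\in\mathcal V}Z(v)$ and $J^*\le L-\delta T$. $\square$

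Part (i) also relates the robust and Bayesian formulations. Suppose that the parameter is drawn once from a prior on $\mathcal V$, and that the firm knows the prior and learns optimally. The infimum of its expected revenue over all priors lies between $J^*$ and $L$. For affine Markov families, therefore, neither fixing the parameter nor revealing it improves the worst case by more than the error in (i). The order $\sqrt T$ in (i) cannot be reduced, since the linear program can overstate the optimal revenue by this order even for a known logit model (see, for example, Li et al., 2026).

## 5. Conclusions

Among full families with at least three products, the affine Markov families are exactly those in which robust assortment optimization never has a duality gap. They are also exactly those in which the firm can always approach the worst case linear programming value against a changing adversary. The ones with $\theta\ge0$ are exactly the monotone families.

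The characterization concerns unconstrained assortments and requires the property for all revenues. It does not describe individual uncertainty sets that have no gap, such as the row-wise sets of Désir et al. (2024). It also does not cover convex uncertainty sets combined with randomized assortments, where the minimax theorem closes the gap for every family that is linear in $v$. A natural next question is whether a family with uniformly small gaps must be close to an affine Markov family.

## A. Appendix: Proof of Lemma 4.2

For $t\le\sigma$, define

$$X_t=Y_t-Y_{t-1}-L_ty_t=N_t-z_t,\qquad\beta_t=\sqrt U\big(\tau_t^{1/5}-\tau_{t-1}^{1/5}\big).$$

We have $0<z_t\le\min\{1,Uy_t\}$. Since $Y_{t-1}+\sqrt U\tau_{t-1}^{1/5}\ge L_t\tau_{t-1}$, the update rule gives

$$L_{t+1}\ge\min\{U,\ L_t+(X_t+\beta_t)/\tau_t\}. \tag{10}$$

We also claim that, for $t\le\sigma$,

$$L_t<U\quad\Longrightarrow\quad U\tau_{t-1}>1\ \text{ and }\ \tau_t\le3\tau_{t-1}. \tag{11}$$

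Indeed, if $L_t<U$, then $t\ge2$ and

$$U\tau_{t-1}>L_t\tau_{t-1}\ge\sqrt U\tau_{t-1}^{1/5}\ge\sqrt{U\tau_{t-1}}.$$

Hence $U\tau_{t-1}>1$ and $L_t\tau_{t-1}>1$. Moreover, $L_ty_t=Y_t-Y_{t-1}-X_t\le2$, so $y_t\le2\tau_{t-1}$.

**Bounding the noise.** If $t\le\sigma$ and $L_t<L$, let $p_t=\mathbb E[N_t\mid\text{history},v_t]$ and put $\xi_t=z_t(N_t/p_t-1)$. By (9), $p_t\ge z_t$, so $\xi_t\le X_t$. In all other periods, put $\xi_t=0$.

The $\xi_t$ are martingale differences with $|\xi_t|\le1$. In a period of the first kind, the conditional variance is at most $z_t^2/p_t\le z_t\le Uy_t$. Let

$$M_t=\sum_{l\le t}\xi_l,\qquad W=\max_{1\le t\le\sigma}|M_t|\,\tau_t^{-2/5}.$$

We use the following inequality of Burkholder (1973, Theorem 21.1). There is an absolute constant $\kappa$ such that any martingale $M'$ that starts at zero, with differences bounded by one and total conditional variance $V$, satisfies

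$$\mathbb E\max_t|M'_t|^4\le\kappa(\mathbb EV^2+1).$$

For $x=2^{-k}$, $k\ge0$, apply this to $M^x_t=\sum_{l\le t}\xi_l\mathbb 1\{\tau_{l-1}\le x\}$. By (11), this martingale vanishes if $Ux\le1$, and its total conditional variance is always at most $3Ux$. Thus $\mathbb E\max_t|M_t^x|^4\le10\kappa U^2x^2$. Since $M_t=M_t^x$ whenever $\tau_t\in(x/2,x]$,

$$\mathbb EW^4\le\sum_{k\ge0}10\kappa U^2\,2^{-2k}\,2^{8(k+1)/5}=O(U^2). \tag{12}$$

**Bounding the last excursion below $L$.** Suppose that $D=L-L_{\sigma+1}>0$. Let $s\le\sigma$ be the last period with $L_s\ge L$, which exists because $L_1=U$. Then $L_t<L\le U$ for $s<t\le\sigma+1$. Summing (10) and using $X_s\ge-z_s$, we obtain

$$D\le\frac{z_s}{\tau_s}-\sum_{t=s+1}^\sigma\frac{\xi_t}{\tau_t}-\sum_{t=s+1}^\sigma\frac{\beta_t}{\tau_t}.$$

We bound the three terms in turn. First, $z_s\le\min\{1,U\tau_s\}\le\sqrt{U\tau_s}$, so $z_s/\tau_s\le\sqrt U\tau_s^{-3/5}$.

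Second, summation by parts gives

$$\sum_{t=s+1}^\sigma\frac{\xi_t}{\tau_t}=\frac{M_\sigma}{\tau_\sigma}-\frac{M_s}{\tau_s}+\sum_{t=s+1}^\sigma M_{t-1}\Big(\frac1{\tau_{t-1}}-\frac1{\tau_t}\Big).$$

The absolute value of the right side is at most

$$W\Big(\tau_\sigma^{-3/5}+\tau_s^{-3/5}+\int_{\tau_s}^{\tau_\sigma}x^{-8/5}\,dx\Big)\le3W\tau_s^{-3/5}.$$

Third, by (11),

$$\sum_{t=s+1}^\sigma\frac{\beta_t}{\tau_t}\ge\frac{\sqrt U}{15}\int_{\tau_s}^{\tau_\sigma}x^{-9/5}\,dx=\frac{\sqrt U}{12}\big(\tau_s^{-4/5}-\tau_\sigma^{-4/5}\big).$$

Put $H=3W+\sqrt U$, $\eta=\sqrt U/12$ and $x=\tau_s^{-1/5}$. The three bounds give

$$D\le Hx^3-\eta x^4+\eta\,\tau_\sigma^{-4/5}.$$

For every $x\ge0$, we have $Hx^3-\eta x^4\le H^4/\eta^3$. Since $\tau_\sigma\le1$, it follows that on every sample path,

$$\tau_\sigma(L-L_{\sigma+1})^+\le H^4/\eta^3+\eta.$$

By (12), the expectation of the right side is $O(\sqrt U)$, with an absolute constant. $\square$
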